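# Instance-Optimal Mode Identification from Same-Cluster Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that samples from an unknown distribution over a countable alphabet can be examined only in pairs, by asking whether two of them are equal. How many such queries are needed to find a sample of the most probable symbol, with error probability at most $\delta$? Shah et al. (2020) introduced this problem and left a polynomial gap between their upper and lower bounds. We close the gap, up to universal constants, for every distribution with a unique mode and every $\delta\le1/10$. The optimal expected number of queries is of order $H(\log(1/\delta)+\mathrm{Ent})$. Here $H=\sum_u p_u/\Delta_u^2$, where $\Delta_u$ is the gap between symbol $u$ and the mode, and $\mathrm{Ent}$ measures how this sum is spread over the scales of the gaps. The alphabet size plays no role. A single algorithm attains this complexity for all distributions, up to one additive iterated-logarithm term, which we show is unavoidable.

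## 1 Introduction

In many learning tasks, observations have no canonical names. A language model may express one answer in many ways, so equivalent answers are grouped by a judge that inspects two at a time (Kuhn et al., 2023). The same happens when a crowd worker decides whether two records describe one entity. Drawing an observation is then easy and comparing observations is costly. Often only the largest group is needed. Must we recover every group to find it? What does a long tail of rare groups cost? Can comparisons among unidentified observations save work?

When labels are visible, Painsky (2025) constructs a confidence set for the most probable symbol with no dependence on the alphabet size. His method bounds the largest deviation by a sum of binomial central moments. For label counts $N_u$ and even $m$,

$$
\mathbb P\Big(\sup_u|N_u-np_u|\ge x\Big)\le x^{-m}\sum_u\mathbb E(N_u-np_u)^m. \tag{1}
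$$

Each summand contains a factor $p_u$. Symbols are therefore charged by their mass rather than counted, and the resulting bound is governed by the largest probability.

Our bounds for pairwise queries are also free of the alphabet size. Inequality (1) cannot be applied as it stands, since obtaining the counts is too expensive. Instead, we use binomial moments to screen randomly drawn samples and sum the outcome over the alphabet with weights $p_u$. This reduces any alphabet to $O(1/p_1)$ candidates, where $p_1$ is the largest probability. The same weighting gives the converse: after $Q$ queries, the $p$-weighted average of the symbols' effective sample sizes is only $O(p_1Q)$. Together, the two arguments determine the query complexity of every instance.

## 2 Related Work

*Sequential mode estimation* was formulated by Shah et al. (2020) in two models, one with visible labels and one with pairwise queries. For visible labels, Jain et al. (2022) give a rule that is optimal as $\delta\to0$, and Ota et al. (2026) certify a candidate mode over an unknown countable alphabet. The bound (1) refines one of Kontorovich and Painsky (2025). All of these results rely on label counts. Arnal et al. (2024) allow queries of the form "does this sample belong to the set $S$?". Such a query can exclude half of the alphabet, while a comparison with a known sample excludes one symbol.

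*Clustering with same-cluster queries* aims to recover an entire partition (Mazumdar and Saha, 2017; Teo et al., 2026). The *plurality problem* asks for the largest class of a fixed collection in the worst case (Aigner et al., 2005; Král' et al., 2008). Neither gives bounds in terms of the gaps of an underlying distribution.

*Best-arm identification* supplies several of our tools. These are median elimination (Even-Dar et al., 2006), elimination against a reference arm (Karnin et al., 2013), changes of measure (Kaufmann et al., 2016) and swapping of arms (Simchowitz et al., 2017). The iterated-logarithm cost of an unknown gap goes back to Farrell (1964). We borrow disjoint time windows and parallel simulation from Chen and Li (2015). Gap entropy is due to Chen and Li (2016), who conjectured that it governs the bandit problem. Chen et al. (2017) nearly attained it by guessing a budget and allocating error in proportion to work, as we do below. We claim no priority for the bandit conjecture, and our bandit steps may overlap with recent work on it. We prove the statement we need in full.

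Bandit lower bounds do not transfer to our problem. An algorithm may reuse samples, compare unidentified samples and reason by transitivity, so its observations are dependent. We control this dependence with the list-coloring recursion of Gamarnik and Katz (2012).

## 3 Definitions and Problem Statement

Let $p$ be a distribution with a unique mode over a countable alphabet $\mathcal X$, where $|\mathcal X|\ge2$. For the analysis, name the symbols so that $p_1>p_2\ge\cdots$. Let $X_1,X_2,\ldots$ be hidden independent samples from $p$. A query $(i,j)$ with $i\neq j$ returns $\mathbb 1(X_i=X_j)$. An adaptive, possibly randomized algorithm makes $Q$ queries and returns an index $I$.

The algorithm is *$\delta$-correct* if, for every distribution on $\mathcal X$ with a unique mode, it stops almost surely and $X_I$ is the mode with probability at least $1-\delta$. We study

$$
Q^*(p,\delta)=\inf\{\mathbb E_pQ:\ \text{the algorithm is }\delta\text{-correct}\}.
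$$

Throughout, $\delta\le1/10$ and $L=\log(1/\delta)$. The letters $c,C$ denote positive universal constants that may change between lines, and $\lesssim,\gtrsim,\asymp$ hide only such constants.

Let $\Delta_u=p_1-p_u$ for $u\ge2$, and let $\Delta=\Delta_1=\Delta_2$. Group the symbols into the classes

$$
G_r=\{u:\ 2^{-r-1}<\Delta_u/p_1\le2^{-r}\},\qquad r=0,\ldots,R,
$$

where $G_R$ contains symbols 1 and 2. Define

$$
H_r=\sum_{u\in G_r}\frac{p_u}{\Delta_u^2},\qquad H=\sum_rH_r,\qquad \mathrm{Ent}=\sum_{r:H_r>0}\frac{H_r}{H}\log\frac H{H_r}.
$$

Since $\Delta\le\Delta_u\le p_1$, we have $p_1^{-2}\le H\le\Delta^{-2}$.

The best previous bounds known to us are those of Shah et al. (2020). For a known alphabet size $k$, their lower bound and their high-probability upper bound have orders

$$
\frac{p_1}{\Delta^2}L\qquad\text{and}\qquad\sum_{u=2}^{k'}\frac{p_1}{\Delta_u^2}\log\frac{kp_1}{\delta\Delta_u^2}, \tag{2}
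$$

where $k'$ is the smaller of $k$ and a constant multiple of the first summand. They note that the bounds are close when the runner-up dominates the sum, and ask for a lower bound that is sharp more generally.

## 4 Main Results

Our algorithm has two parts. The first replaces the alphabet with a short list of samples, and the second chooses among them. All proofs are in Section 9.

### 4.1 Reducing the Alphabet

To *flip* a sample is to compare it with a fresh one. Flips of a sample with label $u$ are independent Bernoulli variables with mean $p_u$.

Let $a\in\{1,\frac12,\frac14,\ldots\}$ and let $K$ be a large universal integer. The *$(a,\ell)$-ladder* tests a sample in stages $s=1,\ldots,\ell$. Stage $s$ makes $n_s=K2^s/a$ new flips and rejects if the fraction of matches is below

$$
\theta_s=\tfrac a2\big(1+2^{-s/4}\big).
$$

A sample that passes all stages is accepted. The decreasing thresholds follow Grossman and Moshkovitz (2016), and they make a late, expensive rejection unlikely for every label. We use the ladder twice.

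1. For $a=1,\frac12,\frac14,\ldots$, try up to $\lceil2L/a\rceil$ fresh samples on the $(a,\lceil\log_2(4L/a)\rceil)$-ladder. Stop at the first acceptance and set $a_*=a/4$.
2. Start with an empty list and take $\lceil2L/a_*\rceil$ fresh samples in turn. Compare each with all list members. If it matches none, run the $(a_*,\lceil\log_2L\rceil)$-ladder and add it to the list if it is accepted.

**Proposition 1.** *Let $\delta\le10^{-3}$. With probability at least $1-3\delta$, we have $p_1/8<a_*<p_1$ and the list contains the mode. With probability at least $0.96$, this event holds, the list has $O(1/p_1)$ members, and the two steps use $O(L/p_1^2)$ queries.*

### 4.2 Choosing Among the Candidates

We treat the list members as arms of a bandit. Consider finitely many arms with rewards in $[0,1]$, means $\mu_1>\mu_2\ge\cdots$ and gaps $g_i=\mu_1-\mu_i$. A single arm is returned immediately.

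Otherwise, fix $T_0\ge1$ and let $\eta=\delta/C_0$ for a large universal $C_0$. Perform runs $t=1,2,\ldots$ with budgets $T=2^tT_0$. Each run starts with the set $S$ of all arms. At the start of its round $k=1,2,\ldots$, put

$$
\varepsilon=2^{-k},\qquad y_k=|S|4^k,\qquad \gamma_k=\eta\,\frac{y_k}{T}\,t^{-16/|S|},\qquad M=\lceil3200\cdot4^k\log(1/\gamma_k)\rceil .
$$

The round has three steps, each using new pulls.

1. Choose an arm whose mean is within $\varepsilon/4$ of the best in $S$, with probability at least $0.99$. Median elimination does this with a fixed number $O(|S|/\varepsilon^2)$ of pulls (Even-Dar et al., 2006).
2. Estimate its mean by an average $z$, using enough pulls that Hoeffding's inequality gives accuracy $\varepsilon/8$ except with probability $\eta y_k/(Tt^2)$.
3. Pull the remaining arms cyclically, for a total of $M$ times the initial size of $S$. Remove an arm as soon as its rewards $Y_l$ in this step satisfy $\sum_l(z-\varepsilon/2-Y_l)\ge\log(1/\gamma_k)/\varepsilon$. As soon as one arm is left, return it.

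For $y_k\le T$, the number of pulls $A_k$ allotted to the round satisfies

$$
y_k\le A_k\lesssim y_kL+y_k\log(T/y_k)+4^k\log t. \tag{3}
$$

The run is abandoned on reaching round $k$ if $y_k>T$ or $A_1+\cdots+A_k>T$.

**Proposition 2.** *Let $\delta\le10^{-3}$. For every $T_0$, the procedure returns a suboptimal arm with probability at most $\delta$. Suppose the suboptimal arms are split into classes $r=0,\ldots,R$, where class $r$ has at most $4^{-r}h_r$ arms, each with gap at least $2^{-r-6}$. Let $h=\sum_rh_r$. If*

$$
T=2^tT_0\ge C\Big(hL+\sum_rh_r\log\frac h{h_r}+4^R\log t\Big), \tag{4}
$$

*then with probability at least $0.98$ the procedure returns within $2T$ pulls.*

Combining the two propositions gives our upper bounds.

**Theorem 3.** *For every $p$ with a unique mode, $Q^*(p,\delta)\lesssim H(L+\mathrm{Ent})$. Moreover, there is a $\delta$-correct algorithm, whose only input is $\delta$, such that for every such $p$,*

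$$
\mathbb E_pQ\lesssim H(L+\mathrm{Ent})+\frac{p_1}{\Delta^2}\log\log\frac{4p_1}{\Delta}. \tag{5}
$$

For example, Gibbs' inequality gives $H\cdot\mathrm{Ent}\le\sum_rH_r(R-r+1)\log2$, and $H_r\le4^{r+1}/p_1^2$. Hence $Q^*(p,\delta)\lesssim L/\Delta^2$ on every alphabet.

## 5 A Lower Bound

The next theorem matches Theorem 3. It holds even when the alphabet is finite and known, and places no restriction on which pairs are compared.

**Theorem 4.** *Every $\delta$-correct algorithm satisfies $\mathbb E_pQ\gtrsim H(L+\mathrm{Ent})$ for every $p$ with a unique mode. Consequently,*

$$
Q^*(p,\delta)\asymp H\big(\log(1/\delta)+\mathrm{Ent}\big).
$$

The proof uses an observer who sees the algorithm's random seed, all answers and some labels. Fix $p$ and let $D=\lfloor1/(200p_1)\rfloor$. All samples start hidden. Each query is processed as follows.

- **(a)** First, a hidden endpoint that has already taken part in $D$ queries has its label revealed.
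- **(b)** If exactly one endpoint is now hidden and the other has label $v$, the answer tests whether the hidden label is $v$. A match reveals it.
- **(c)** If both endpoints are hidden and they match, their common label is revealed.

When the algorithm returns, the observer also learns whether $X_I=1$. Let $Q_v$ count the queries of type (b) with label $v$, and set

$$
W_v=Q_v+p_1(Q+1).
$$

We put $W_v=\infty$ if the algorithm never stops. The numbers $D$ and $p_1$ in these definitions stay fixed when we change the sampling distribution.

Call a vector $\rho\ge0$ a *perturbation* if it is supported on at most two symbols other than 1, and $p_1/2\le p_v+\rho_v\le2p_1$ on its support.

**Proposition 5.** *Let $\rho$ be a perturbation and let $q$ be the distribution proportional to $p+\rho$. The laws of the observer's transcript satisfy*

$$
\mathrm{KL}(\mathbb P_p\,\|\,\mathbb P_q)\lesssim\sum_v\frac{\rho_v^2}{p_1}\,\mathbb E_pW_v .
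$$

*The same holds if the observer halts the process at a stopping time, with $W_v$ counting only the queries made.*

Thus $W_v$ acts as the number of labeled samples available for symbol $v$. Since $\sum_vQ_v\le Q$, weighting by mass gives

$$
\sum_vp_vW_v\le p_1(2Q+1). \tag{6}
$$

As in (1), this sum does not depend on the number of symbols.

## 6 The Nearly Tied Case

The last term of (5) is the cost of not knowing the gap. It cannot be removed near any two-way tie.

**Theorem 6.** *Let $p^\circ$ have exactly two modes, 1 and 2. Obtain $p^{(r)}$ by multiplying $p^\circ_2$ by $1-2^{-r}$ and renormalizing, and let $p_1,\Delta$ refer to $p^{(r)}$. Then $Q^*(p^{(r)},\delta)\lesssim p_1L/\Delta^2$ for all large $r$. However, every fixed $\delta$-correct algorithm satisfies*

$$
\mathbb E_{p^{(r)}}Q\gtrsim\frac{p_1}{\Delta^2}\log\log\frac{4p_1}{\Delta}
$$

*for infinitely many $r$.*

## 7 Examples

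We compare our characterization with (2) on three families, indexed by an integer $m\ge4$.

- **Flat.** There are $m$ symbols, and the mode has twice the mass of each other symbol.
- **Long tail.** Two symbols have masses $1/m$ and $1/m-1/m^2$. Another $m^3$ symbols share the remainder equally.
- **Many scales.** Besides the mode, there are $4^{m-r}$ symbols of mass $p_1(1-2^{-r})$ for each $r=1,\ldots,m$.

| Family | Lower bound in (2) | $Q^*(p,\delta)$ | Upper bound in (2) |
|---|---|---|---|
| Flat | $mL$ | $m^2L$ | $m^2(L+\log m)$ |
| Long tail | $m^3L$ | $m^3L$ | $m^4(L+\log m)$ |
| Many scales | $16^mL$ | $m16^m(L+\log m)$ | $m16^m(L+m)$ |

Entries are given up to universal constants. The first two rows show that each earlier bound can be loose by a polynomial factor. The third shows that the entropy term can dominate.

## 8 Conclusion

We determined the number of same-cluster queries needed to identify the mode, instance by instance, together with the cost of adaptation. In both the algorithm and the lower bound, a symbol contributes in proportion to its mass. We have not optimized the constants, and the algorithm assumes exact answers. Sharp leading constants and unreliable judges remain to be studied.

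## 9 Proofs

### 9.1 Proof of Proposition 1

We first analyze a single ladder.

**Proposition 7.** *Run the $(a,\ell)$-ladder on a sample with label $u$.*

*(i) If $p_u\ge a$, it accepts with probability at least $1/2$.*

*(ii) For every $u$, $\mathbb E[\mathrm{cost}\cdot\mathbb 1(\mathrm{reject})]\lesssim1/a$.*

*(iii) If $p_u\le a/4$, it accepts with probability at most $\exp(-2^\ell)$.*

*Proof.* A binomial variable with variance $V$ has cumulants satisfying $\kappa_2=V$ and $|\kappa_3|,\kappa_4,\kappa_6\le V$. Its sixth central moment is therefore

$$
\kappa_6+15\kappa_4\kappa_2+10\kappa_3^2+15\kappa_2^3\le V+25V^2+15V^3.
$$

Let $\bar\theta=(\theta_{s-1}+\theta_s)/2\le a$, which is at distance at least $a2^{-s/4}/22$ from both thresholds. For $n\in\{n_{s-1},n_s\}$ and large $K$, Markov's inequality gives

$$
\mathbb P\Big(|\mathrm{Bin}(n,\bar\theta)-n\bar\theta|\ge\frac{na2^{-s/4}}{22}\Big)\le\frac{41\cdot22^6\cdot2^{3s/2}}{(na)^3}\le\tfrac12\,2^{-3s/2}.
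$$

If $p_u\ge\bar\theta$, monotonicity shows that this bounds the probability of failing stage $s$. Summing over $s$ proves (i).

If $p_u<\bar\theta$ and $s\ge2$, it bounds the probability of passing stage $s-1$. So for every $u$, rejection at stage $s\ge2$ has probability at most $2^{-3s/2}$. Rejection at stage $s$ costs $O(2^s/a)$, which proves (ii).

For (iii), the last stage requires at least $n_\ell a/2$ matches. By Chernoff's bound this has probability at most $\exp(-n_\ell a/12)\le\exp(-2^\ell)$. ∎

Consider step 1. At a level $a\ge4p_1$, part (iii) bounds the probability of any acceptance by $(3L/a)e^{-4L/a}\le\delta^{2/a}$. These bounds sum to at most $\delta$. At the level in $(p_1/2,p_1]$, each trial accepts with probability at least $a/2$, so all trials fail with probability at most $\delta$. Hence $p_1/8<a_*<p_1$ except with probability $2\delta$.

By (ii), rejected trials at level $a$ cost $O(L/a^2)$ in expectation. An accepted trial also costs $O(L/a^2)$, and there is at most one. The levels $a>p_1/2$ therefore have total expected cost $O(L/p_1^2)$.

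Now condition on $p_1/8<a_*<p_1$ and let $n=\lceil2L/a_*\rceil$. Step 2 misses the mode with probability at most $(1-p_1/2)^n\le\delta$. The list has distinct labels, so by (iii) its size $N$ satisfies

$$
\mathbb EN\le\sum_{u:\,p_u>a_*/4}\frac{4p_u}{a_*}+\sum_{u:\,p_u\le a_*/4}np_ue^{-L}\le\frac6{a_*}.
$$

Comparisons with the list cost at most $nN$. Accepted trials cost $O(NL/a_*)$, and rejected trials cost $O(n/a_*)$ in expectation. The expected total is $O(L/p_1^2)$. Applying Markov's inequality at level $0.01$ to $N$ and to the two costs completes the proof. ∎

### 9.2 Proof of Proposition 2

By (3), the rounds performed in any run satisfy

$$
\sum_ky_k\le T,\qquad\sum_k\gamma_k\le\eta. \tag{7}
$$

Call a failure of step 2 a *reference error*. Over all runs, these have total probability at most $\sum_t\eta/t^2\le2\eta$.

**Progress in a round.** Suppose arm 1 is in $S$ and steps 1 and 2 succeed, so that $z\ge\mu_1-3\varepsilon/8$. For an arm with $g_i>\varepsilon$, the sum in step 3 has drift at least $\varepsilon/8$ and increments at most 1. By Wald's identity, its crossing time $\tau_i$ satisfies

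$$
\mathbb E\tau_i\le\frac8\varepsilon\Big(\frac{\log(1/\gamma_k)}\varepsilon+1\Big)\le\frac M{200}.
$$

An arm that reaches the next round has received at least $M$ pulls, so arm $i$ does so with probability at most $1/200$. If all suboptimal arms in $S$ have gap above $\varepsilon$, then $2\sum_{i\ne1}\tau_i$ pulls suffice to finish. This exceeds $|S|M$ with probability at most $1/100$. After adding the failure probabilities of steps 1 and 2, both bounds remain below $1/32$.

Let $k_i$ be the first $k$ with $2^{-k}<g_i$. In each run, it follows that

$$
\mathbb P(\text{round }k\text{ is reached with }1,i\in S)\le32^{-(k-k_i)_+}, \tag{8}
$$

$$
\mathbb P(\text{round }k\text{ is reached with }1\in S)\le32^{-(k-\max_ik_i)_+}. \tag{9}
$$

**Slips.** For step 3 of each round, give every arm in $S$ an independent infinite sequence of rewards. Say that arm $i$ *slips* in the round if some partial sum of $\mu_i-\varepsilon/8-Y_l$ reaches $\log(1/\gamma_k)/\varepsilon$. Hoeffding's lemma gives $\mathbb Ee^{\varepsilon(\mu_i-\varepsilon/8-Y_l)}\le1$. By Ville's inequality, a slip has conditional probability at most $\gamma_k$. Slips in one round are conditionally independent.

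Without a reference error, $z\le\mu_1+\varepsilon/8$. An arm with $g_i\le\varepsilon/4$ then has $z-\varepsilon/2\le\mu_i-\varepsilon/8$, so it can be removed only if it slips.

Suppose some rounds of a run are selected, each on the basis of the past, and their $\gamma_k$ always sum to at most $\xi$. Then

$$
\mathbb P(m\text{ specified arms all slip in selected rounds})\le\xi^m. \tag{10}
$$

To see this, give each specified arm the value 1 if it has slipped in a selected round. Otherwise give it $\xi$ minus the sum of the selected $\gamma_k$ so far. By conditional independence, the product of these values is a nonnegative supermartingale. It starts at $\xi^m$ and equals 1 on the event in (10).

**Correctness.** Let $B_j=\sum_{i>j}g_i^{-2}$. Suppose there is no reference error and run $t$ returns a suboptimal arm. Let $P$ consist of the returned arm and all arms that slipped in this run. Then $1\in P$.

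An arm $i\notin P$ removed in round $k$ has $g_i^{-2}\le16\cdot4^k$, so (7) gives $\sum_{i\notin P}g_i^{-2}\le16T$. Let $j$ be the largest arm index with $|P\cap[1,j]|\ge j/2$. More than half of every interval $(j,j']$ of arms lies outside $P$. Since $g_i^{-2}$ is nonincreasing, summation by parts yields $B_j\le32T$. Also, at least $\max(1,j/2-1)\ge j/4$ of the first $j$ arms slipped.

It therefore suffices to sum, over pairs $(j,t)$ with $B_j\le32T$, the probability that there is no reference error and at least $m_j=\lceil j/4\rceil$ of the first $j$ arms slip in run $t$. By (7) and (10), this probability is at most $2^j\eta^{m_j}\le(16\eta)^{m_j}$. To obtain a bound that is summable in $t$, call a round *early* if $|S|>2j$ and *late* otherwise.

In late rounds, $\sum_k\gamma_k\le\eta t^{-8/j}$. By (10), the probability that $m_j$ of the first $j$ arms slip in late rounds is at most $(16\eta)^{m_j}t^{-2}$.

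In the remaining case, the first slip among these arms occurs in an early round, and arm 1 is still in $S$ at that time. In an early round, $y_k\le2\cdot4^k|S\setminus[1,j]|$. By (8), this case has probability at most

$$
\frac{2j\eta}T\sum_{i>j}\sum_k4^k\,32^{-(k-k_i)_+}\le\frac{Cj\eta B_j}T.
$$

It also has probability at most $(16\eta)^{m_j}$, and we use the geometric mean of the two bounds. The total error probability is then at most

$$
2\eta+\sum_j\ \sum_{t:\,B_j\le32T}\Big[(16\eta)^{m_j}t^{-2}+(16\eta)^{m_j/2}\sqrt{Cj\eta B_j/T}\Big]\lesssim\eta.
$$

Here the sum of $\sqrt{B_j/T}$ over the indicated runs is $O(1)$, because $T$ doubles. A large enough $C_0$ makes the error at most $\delta$.

**Number of pulls.** Fix a run that satisfies (4). Let $x_k=y_k$ if round $k$ is reached with $1\in S$, and $x_k=0$ otherwise. An arm in class $r$ has $k_i\le r+7$. Since $|S|\le2(|S|-1)$, (8) and (9) give

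$$
\mathbb Ex_k\lesssim\sum_rh_r4^{-|k-r|},\qquad\sum_k4^k\,\mathbb P(x_k>0)\lesssim4^R.
$$

The function $\phi(x)=x\log(1+T/x)$ is increasing, concave and subadditive. It satisfies $\phi(\lambda x)\le\lambda\phi(x)+\lambda x\log(1/\lambda)$ for $0<\lambda\le1$. By Jensen's inequality,

$$
\sum_k\mathbb E\phi(x_k)\lesssim\sum_r\big(\phi(h_r)+h_r\big)\le\sum_rh_r\log\frac h{h_r}+h\log\Big(1+\frac Th\Big)+h.
$$

If the run is abandoned with arm 1 still in $S$, then (3) implies

$$
\sum_k\big[x_kL+\phi(x_k)+4^k\mathbb 1(x_k>0)\log t\big]\gtrsim T.
$$

By Markov's inequality, this has probability at most $0.01$ when the constant in (4) is large. Arm 1 is removed with probability at most $2\eta$. The run therefore returns with probability at least $0.98$, and the first $t$ runs use at most $2T$ pulls. ∎

### 9.3 Proof of Theorem 3

First let $\delta\le10^{-3}$, and build the list of Section 4.1. A pull of a list member consists of $b=\lceil1/(16a_*)\rceil$ flips, with reward 1 if any of them matches and 0 otherwise. Label $u$ then has mean reward $1-(1-p_u)^b$. Apply Proposition 2 to these arms. The resulting *base procedure* returns a wrong sample with probability at most $4\delta$.

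Consider the event of probability $0.96$ in Proposition 1. There $b\asymp1/p_1$ and $(b-1)p_1\le1/2$, so the arm with label $u\ne1$ has gap at least

$$
b(1-p_1)^{b-1}\Delta_u\ge\Delta_u/(32p_1).
$$

We may thus assign labels in $G_r$ to class $r$. For $r\ge1$, each $u\in G_r$ has $p_u\ge p_1/2$, and hence $4^r\le2p_1p_u/\Delta_u^2$. So we can take $h_r=2p_1H_r$. The list has $O(1/p_1)=O(p_1H)$ members, so we can take $h_0=Cp_1H$. With these choices,

$$
hL+\sum_rh_r\log(h/h_r)\lesssim F,\qquad F:=p_1H(L+\mathrm{Ent}).
$$

If $T_0=CF$, then (4) holds at $t=1$. If $T_0=1$, then it holds for some $T\lesssim F+4^R\log(R+2)$, because $\log t\lesssim\log(R+2)+\log(T/4^R)$ whenever $T\ge4^R$. Each pull costs $O(1/p_1)$ queries, and $4^R\le p_1^2/\Delta^2$. So with probability at least $0.9$, the base procedure returns within $\tau(\delta)$ queries. Here $\tau(\delta)$ is a constant multiple of $H(L+\mathrm{Ent})$ for the first choice of $T_0$, and of the right side of (5) for the second.

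Now let $\delta\le1/10$. Run independent copies $i=1,2,\ldots$ of the base procedure on disjoint samples, with $\delta_i=2^{-i}\delta/100$. Give copy $i$ the query times that are odd multiples of $2^{i-1}$, and return the first output. The error probability is at most $\sum_i4\delta_i\le\delta$. Since $\tau(\delta_i)\lesssim i\,\tau(\delta)$,

$$
\mathbb E_pQ\le\sum_{i\ge1}(0.1)^{i-1}2^i\tau(\delta_i)\lesssim\tau(\delta).
$$

For any values of $T_0$ and any distribution with a unique mode, the error bound still holds and each copy stops with probability at least $0.9$. Both versions are therefore $\delta$-correct. The version tuned to $p$ bounds $Q^*(p,\delta)$, and the version with $T_0=1$ gives (5). ∎

### 9.4 Proof of Proposition 5

Write $w=p+\rho$ and $\sigma=\sum_v\rho_v$. A *configuration* is a finite graph with a set $F_i$ of forbidden labels at each vertex, such that $\deg(i)+|F_i|\le D$. A labeling $x$ is *proper* if $x_i\notin F_i$ for all $i$ and adjacent labels differ. Let $\nu_w$ be the law on proper labelings proportional to $\prod_iw_{x_i}$, and define $\nu_p$ likewise.

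**Proposition 8.** *In every configuration, for every vertex $i$ and every $v\notin F_i$,*

$$
w_v/6\le\nu_w(x_i=v)\le2w_v,\qquad\nu_p(x_i=v)\le2p_v,
$$

$$
|\nu_w(x_i=v)-\nu_p(x_i=v)|\le3\rho_v+4p_v\sigma. \tag{11}
$$

*Proof.* Each weight is at most $2p_1$, and the total weight lies in $[1,5]$. Whatever its neighbors' labels are, a vertex has available weight at least $1-2p_1D\ge0.99$. In particular, both laws are well defined.

Let $U_v^w$ be the probability that no neighbor of $i$ has label $v$, in the configuration with $i$ deleted. For $v\notin F_i$,

$$
\nu_w(x_i=v)=w_vf_v^w,\qquad f_v^w=\frac{U_v^w}{Z^w},\qquad Z^w=\sum_{v'\notin F_i}w_{v'}U_{v'}^w.
$$

The normalizer $Z^w$ is the expected available weight, so $0.99\le Z^w\le5$ and $f_v^w\le2$. This holds in every configuration. A union bound over the neighbors now gives $U_v^w\ge1-4p_1D\ge0.98$, so $f_v^w\ge1/6$. The same bounds hold for $p$.

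We prove (11) by induction on the number of vertices. Let $j_1,\ldots,j_d$ be the neighbors of $i$. By the chain rule,

$$
U_v^w=\prod_{l=1}^d\big(1-\nu_w^{(l)}(x_{j_l}=v)\big),
$$

where $\nu^{(l)}$ is obtained by deleting $i$ and forbidding $v$ at $j_1,\ldots,j_{l-1}$. Each of these vertices lost an edge, so this is a smaller configuration. The induction hypothesis, which is not needed when $d=0$, gives

$$
|U_v^w-U_v^p|\le D(3\rho_v+4p_v\sigma)\le3D\rho_v+\sigma/50.
$$

Consequently,

$$
|Z^w-Z^p|\le\sigma+\sum_vp_v|U_v^w-U_v^p|\le2\sigma.
$$

Both normalizers are at least $0.99$, so $|f_v^w-f_v^p|\le4(\sigma+D\rho_v)$. Finally,

$$
|w_vf_v^w-p_vf_v^p|\le2\rho_v+4p_v(\sigma+D\rho_v)\le3\rho_v+4p_v\sigma.\qquad∎
$$

A hidden sample has received at most $D$ answers, all negative. Represent those involving another hidden sample by edges, and those involving a revealed sample by forbidden labels. Add new samples as isolated vertices. Given the seed, these constraints are exactly what the transcript says about the hidden labels. Their conditional laws under $p$ and $q$ are therefore $\nu_p$ and $\nu_w$ for the same configuration.

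We bound each new observation using $\mathrm{KL}(P\|P')\le\sum_o(P(o)-P'(o))^2/P'(o)$. By Proposition 8, the outcome $x_i=v$ contributes at most

$$
6(3\rho_v+4p_v\sigma)^2/w_v\lesssim\rho_v^2/p_1+p_v\sigma^2. \tag{12}
$$

Outcomes with $w_v=0$ or $v\in F_i$ are impossible under both laws.

*Type (a).* Summing (12) over $v$ gives $O(\sigma^2/p_1)$. Each sample revealed in this way takes part in at least $D+1$ queries, so there are at most $2Q/(D+1)\le400p_1Q$ such steps.

*Type (b).* This requires $D\ge1$, so $p_1\le1/200$ and a negative answer has $\nu_w$-probability at least $1/2$. By (11) and (12), the two outcomes contribute $O(\rho_v^2/p_1+\sigma^2)$.

*Type (c).* Write $\nu(x_i=x_j=v)=\nu(x_i=v)\,\nu'(x_j=v)$, where $\nu'$ deletes $i$ and forbids $v$ at its neighbors. By Proposition 8, either this outcome is impossible under both laws or its $\nu_w$-probability is at least $w_v^2/36$. Its two probabilities differ by at most $4w_v(3\rho_v+4p_v\sigma)$. The positive outcomes thus contribute $O\big(\sum_v(\rho_v^2+p_v^2\sigma^2)\big)=O(\sigma^2)$. The negative outcome has $\nu_w$-probability at least $1/2$, and its two probabilities differ by $O(\sigma)$. It also contributes $O(\sigma^2)$.

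*The final test.* Since $\rho_1=0$, this contributes $O(\sigma^2)$ by the type (b) bound when $D\ge1$. When $D=0$ we have $p_1>1/200$, and the type (a) bound gives the same conclusion.

By the chain rule, the total divergence is at most a constant times

$$
\sum_v\frac{\rho_v^2}{p_1}\mathbb E_pQ_v+\sigma^2(\mathbb E_pQ+1).
$$

The claim follows from $\sigma^2\le2\sum_v\rho_v^2$. The argument applies to any bounded stopping time, and general stopping times follow by monotone limits. ∎

### 9.5 Proof of Theorem 4

We may assume $\mathbb E_pQ<\infty$. Also $\mathbb E_pQ\ge1/2$, since an algorithm that makes no query with probability above $1/2$ errs with probability above $0.2$ on the distribution $(0.6,0.4)$.

Define $\alpha_u=\Delta_u^2\,\mathbb E_pW_u/p_1$ for $u\ge2$, and let $\alpha_1=\alpha_2$. By (6) and $W_2\le2Q+1$,

$$
\sum_u\frac{p_u}{\Delta_u^2}\alpha_u\le2(2\mathbb E_pQ+1)\le8\,\mathbb E_pQ. \tag{13}
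$$

**The confidence term.** For $u\ge2$, the perturbation $\rho_u=2\Delta_u$ makes $u$ the unique mode of $q$. The event $X_I=1$ has probability at least $1-\delta$ under $p$ and at most $\delta$ under $q$. By data processing, the divergence is at least $(1-2\delta)\log\frac{1-\delta}\delta\ge L/2$. Proposition 5 gives $\alpha_u\gtrsim L$, and (13) gives

$$
\mathbb E_pQ\gtrsim HL. \tag{14}
$$

**A lower tail bound.** There are universal constants $c_0>0$ and $r_0\ge1$ such that, for $r\ge r_0$ and $u\in G_r\setminus\{1\}$,

$$
\mathbb P_p\big(W_u\le c_0p_1/\Delta_u^2\big)\le1/4. \tag{15}
$$

To prove this, use the same perturbation and halt once the running value of $W_u$ exceeds $c_0p_1/\Delta_u^2$. It overshoots by at most 2, so the divergence is $O(c_0+4^{-r})$. Choose $c_0$ and $r_0$ to make this at most $1/200$. By Pinsker's inequality, the event $\{W_u\le c_0p_1/\Delta_u^2,\ X_I=1\}$ has $\mathbb P_p$-probability at most $\delta+1/20$. Adding $\mathbb P_p(X_I\ne1)\le\delta$ proves (15).

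**Few scales are cheap.** For each nonempty class, let $\beta_r=\inf_{u\in G_r}\alpha_u$. We claim that

$$
\#\{r:\beta_r\le\alpha\}\le e^{C\alpha}\qquad\text{for all }\alpha\ge1. \tag{16}
$$

It suffices to bound the size of $\mathcal R=\{r\ge r_0:\beta_r\le\alpha\}$, which we may assume is nonempty. Classes with $r\ge1$ are finite, so for each $r\in\mathcal R$ we can choose $u_r\in G_r\setminus\{1\}$ with $\alpha_{u_r}\le\alpha$. By (15) and Markov's inequality,

$$
\mathbb P_p(W_{u_r}\in J_r)\ge\tfrac12,\qquad J_r=\big(c_04^r/p_1,\ 16\alpha4^r/p_1\big].
$$

Let $v=u_{\min\mathcal R}$. Obtain $q^*$ from $p$ by raising the weight of $v$ to $p_1$ and normalizing. For any other chosen symbol $u=u_r$, consider the perturbation

$$
\rho_u=\Delta_u,\qquad\rho_v=\Delta_v-\Delta_u.
$$

It gives $u$ weight $p_1$ and $v$ weight $p_u$, so the resulting $q$ is $q^*$ with the names $u$ and $v$ exchanged. Exchanging names affects neither the answers nor rules (a)–(c). Hence $W_u$ under $q$ has the same law as $W_v$ under $q^*$.

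By Proposition 5, $\mathrm{KL}(\mathbb P_p\|\mathbb P_q)\lesssim\alpha_u+\alpha_v\le2\alpha$. Every event $E$ satisfies

$$
\mathrm{KL}(\mathbb P_p\|\mathbb P_q)\ge\mathbb P_p(E)\log\frac1{\mathbb P_q(E)}-\log2.
$$

It follows that $\mathbb P_{q^*}(W_v\in J_r)\ge e^{-C\alpha}$ for all $r\in\mathcal R$ except possibly the smallest. These events concern one random variable under one law, and any number lies in $O(1+\log\alpha)$ of the intervals $J_r$. Thus $(|\mathcal R|-1)e^{-C\alpha}\lesssim1+\log\alpha$, which proves (16).

**The entropy term.** Let $C'=C+1$, with $C$ as in (16). Then

$$
\sum_re^{-C'\beta_r}\le\sum_{m\ge1}e^{Cm}e^{-C'(m-1)}\le e^{C'}.
$$

Gibbs' inequality now gives $H\cdot\mathrm{Ent}\le C'\sum_rH_r\beta_r+C'H$. By (13) and (14), the right side is $O(\mathbb E_pQ)$. Together with (14), this proves the theorem. ∎

### 9.6 Proof of Theorem 6

For large $r$, symbol 2 is the runner-up of $p^{(r)}$, with $\Delta=2^{-r}p_1$ and $p_1\in[p^\circ_1,2p^\circ_1]$. As $r\to\infty$, the symbols other than 1 and 2 occupy a bounded number of classes and contribute a bounded amount to $H$. So $H\asymp p_1/\Delta^2$ for large $r$, and $\mathrm{Ent}\to0$. Theorem 3 gives the first claim.

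Fix an algorithm and $\alpha\ge1$. Suppose that $r$ exceeds a threshold depending only on $p^\circ$, and that $\mathbb E_{p^{(r)}}Q\le\alpha p_1/\Delta^2$. We have $W_2\le2Q+1$ and $\mathbb E(2Q+1)\le4\,\mathbb EQ$. By (15) and Markov's inequality, the event

$$
2Q+1\in\big(c_04^r/(2p^\circ_1),\ 16\alpha4^r/p^\circ_1\big]
$$

has probability at least $1/2$ under $p^{(r)}$. The perturbation $\rho_2=\Delta$ turns $p^{(r)}$ into $p^\circ$, with divergence $O(\alpha)$ by Proposition 5. The event therefore has probability at least $e^{-C\alpha}$ under $p^\circ$. Counting overlaps as in (16), at most $e^{C\alpha}$ such values of $r$ exist.

Now suppose $\mathbb E_{p^{(r)}}Q\le c(p_1/\Delta^2)\log r$ for all large $r$. Taking $\alpha=c\log N$ gives $N-O(1)\le N^{Cc}$ for all large $N$, which is impossible when $c<1/C$. Since $\log r\asymp\log\log(4p_1/\Delta)$, the theorem follows. ∎
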